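# Sharp Rates for Conditional Mean Embeddings of Bayesian Posteriors: A Barrier for Every Kernel and Its Removal by Evidence Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for conditional mean embeddings (CMEs) usually assume that the posterior depends regularly on the data. In a Bayesian problem, one typically knows only that the likelihood is regular. Under this weaker assumption we determine, up to constants, the best rate that the standard CME estimator can attain with any kernel, bounded or not. If the likelihood is the square of a $C^\ell$ function of $d$-dimensional data, this rate is $n^{-3/(3+d)}$ for every $\ell\ge2$, whereas the minimax rate is $n^{-2\ell/(2\ell+d)}$. For inverse problems with Gaussian noise and a sub-Gaussian signal, the two rates are $(\log n)^{2d}/n$ and $(\log n)^d/n$, at every noise level. Hence no kernel makes the standard estimator optimal. The lower bounds follow from a general theorem stating that kernel ridge regression approximates its targets from a single low-dimensional space, even when the design varies with the target. An explicit estimator that reweights its kernel by an estimate of the evidence attains both minimax rates.

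**Mathematics subject classifications.** 46E22, 62C20, 62F15, 62G08, 41A46

## 1. Introduction

Let $Y$ be a parameter and $X$ the data it generates. Posterior expectations are described by the *conditional expectation operator* (CEO) and the *conditional mean embedding* (CME),
$$
(Kg)(x)=\mathbb E[g(Y)\mid X=x]=\langle g,\mu(x)\rangle,\qquad \mu(x)=\mathbb E[\phi_{\mathcal Y}(Y)\mid X=x],
$$
where $\phi_{\mathcal Y}$ is a feature map (Song et al., 2009; Klebanov et al., 2020). Given simulated pairs $(X_i,Y_i)$, the standard estimator of $\mu$ is kernel ridge regression. It needs no likelihood evaluations and is a basic tool of kernel-based Bayesian inference (Fukumizu et al., 2013).

Its analysis requires $K$ to map into a prescribed reproducing kernel Hilbert space (RKHS), or into an associated interpolation space (Li et al., 2024). Hertel, Klebanov, Schaller and Worthmann (2026) derived the RKHS mapping property from regularity of the posterior density in $x$. That density is the likelihood divided by the evidence, which depends on the prior and can be very small. For $X=F(Y)+\xi$ with standard Gaussian noise, they obtain the CME representation with a reweighted Sobolev kernel, assuming $\mathbb E e^{\lambda|F(Y)|^2}<\infty$ for some $\lambda>(1+\sqrt5)/2$. Their kernel is unbounded, and they leave learning rates open.

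This raises a more basic question. *If only the likelihood is known to be regular, how well does the standard estimator perform with the best possible kernel, and can any method do better?* We answer it for two model classes. All entries below are squared errors and are sharp up to constants.

| Model class | Standard estimator, best kernel | Minimax rate |
|---|---|---|
| Likelihood $\psi^2$ with $\psi\in L^2(P_Y;C^\ell)$, $\ell\ge2$ | $n^{-3/(3+d)}$ | $n^{-2\ell/(2\ell+d)}$ |
| Gaussian noise, $\mathbb Ee^{\lambda\lvert F(Y)\rvert^2}\le B$, any $\lambda>0$ | $(\log n)^{2d}/n$ | $(\log n)^d/n$ |

The kernel may depend on $n$, provided that it serves both sample sizes $n$ and $16n$; see (2.2). The paper has three main contributions.

- **A barrier for every kernel.** Small risk forces all targets to lie near one low-dimensional linear space, even if each target comes with its own design (Theorem 3.2). No boundedness, continuity or moment condition on the kernel is needed.
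- **Prior-free regularity of the posterior.** A smooth likelihood gives the CME approximation order $3/2$ in $L^2(P_X)$, with no lower bound on the evidence (Proposition 4.2). This order cannot be improved, even for quadratic likelihoods.
- **Evidence reweighting.** If the likelihood is close to a known $r$-dimensional space, an explicit estimator has risk of order $r/n$ plus an approximation term. The constant is absolute, for every prior and every data space (Theorem 3.5).

Lower bounds for linear and kernel methods are classical when many targets share one design (Donoho and Johnstone, 1998; Kamath et al., 2020). They do not apply directly here, because in our hard families the design determines the target.

The right column of the table matches known rates for density estimation. For Gaussian mixtures, Kim and Guntuboyina (2022) and Wang and Li (2026) established the squared Hellinger rate $(\log n)^d/n$; see also Chen and Wu (2026). Compton et al. (2026) obtained $r/n$ for mixtures of $r$ known densities. For a single two-valued observable, such results give upper bounds by estimating two densities and dividing. Theorem 3.5 treats the whole embedding at once. We know of no earlier counterpart of the middle column.

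**Outline.** Section 2 fixes notation. Section 3 contains the abstract bounds, and Section 4 applies them to the two model classes. Section 5 concludes. The proofs for Section 4 are in Appendix A.

## 2. Preliminaries and Notation

The spaces $\mathcal X,\mathcal Y$ are standard Borel. A *kernel* is a measurable, symmetric, positive semidefinite function. We fix an output kernel with $k_{\mathcal Y}(y,y)\le1$, separable RKHS $\mathcal H_{\mathcal Y}$ and feature map $\phi_{\mathcal Y}$. We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$.

A *model* is a joint law of $(X,Y)$. Its *likelihood* $q(x,y)$ is the density of $X$ given $Y=y$ with respect to a $\sigma$-finite measure $\nu$. Its *evidence* is $p(x)=\int q(x,y)\,P_Y(dy)$. Integrals without a specified measure are taken with respect to $\nu$.

An estimator sees $n$ independent pairs $(X_i,Y_i)$ and knows the model class, but not the prior or the likelihood. Its risk is
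$$
\mathcal R(\hat\mu)=\mathbb E\int\|\hat\mu-\mu\|_{\mathcal H_{\mathcal Y}}^2\,dP_X=\mathbb E\|\hat K-K\|^2_{\mathrm{HS}(\mathcal H_{\mathcal Y},L^2(P_X))},
$$
where $\hat Kg=\langle g,\hat\mu(\cdot)\rangle$. For a class $\mathcal P$ of models, the minimax risk is $\mathfrak M_n(\mathcal P)=\inf_{\hat\mu}\sup_{\mathcal P}\mathcal R(\hat\mu)$.

For a kernel $k$ on $\mathcal X$ and points $T=(x_1,\dots,x_n)$ with Gram matrix $G_T$, put
$$
A_T^\varepsilon z=\sum_{i=1}^n\alpha_i\,k(x_i,\cdot),\qquad \alpha=(G_T+n\varepsilon I)^{-1}z. \tag{2.1}
$$
The *standard estimator* is (2.1) with $x_i=X_i$ and $z_i=\phi_{\mathcal Y}(Y_i)$. Let $\mathcal R_n(k,\varepsilon;\mathcal P)\in[0,\infty]$ be its worst-case risk, and define
$$
\mathfrak K_n(\mathcal P)=\inf_{k}\ \inf_{0<\varepsilon'\le\varepsilon}\big[\mathcal R_n(k,\varepsilon;\mathcal P)+\mathcal R_{16n}(k,\varepsilon';\mathcal P)\big]. \tag{2.2}
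$$
The first infimum runs over all kernels. In particular, a lower bound on $\mathfrak K_n$ limits the convergence rate of every fixed kernel with every nonincreasing sequence $(\varepsilon_n)$.

Our upper bounds hold for every output kernel. The lower bounds use the following assumption.

**Assumption 2.1 (Nondegenerate output kernel).** Some $g_0\in\mathcal H_{\mathcal Y}$ equals $1$ on an uncountable Borel set and $-1$ on another.

This holds for Matérn and Wendland kernels. By a Borel isomorphism we may then use parameters $Y=(S,U)\in\{\pm1\}\times(0,1]$ with $g_0(Y)=S$. We call the law of $(X,S)$ a *sign model* and $f=\mathbb E[S\mid X=\cdot]$ its *target*. The risk of $\langle g_0,\hat\mu\rangle$ for $f$ is at most $\|g_0\|^2\mathcal R(\hat\mu)$. For the standard estimator, $\langle g_0,\hat\mu\rangle$ is (2.1) with $z_i=S_i$. It therefore suffices to prove lower bounds for sign models.

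In Section 3, the constants $C$ and those implicit in $\lesssim$ are absolute. Afterwards they may depend on $d$, $\|g_0\|$ and the class parameters, and $n$ is assumed sufficiently large.

## 3. Error Bounds for Fixed and Evidence-Reweighted Kernels

### 3.1. Fixed Kernels

We start with an upper bound. It is a standard leave-one-out estimate (compare Mourtada and Rosasco, 2022), included for completeness.

**Lemma 3.1 (Ridge regression with bounded features).** *Let $k(x,x')=\varphi(x)^\top\varphi(x')$ with $\varphi\colon\mathcal X\to\mathbb R^r$ and $|\varphi|^2\le\kappa$. If $n\varepsilon\ge1$, then for every linear $\Theta\colon\mathbb R^r\to\mathcal H_{\mathcal Y}$ the standard estimator satisfies*
$$
\mathcal R(\hat\mu)\le(1+\kappa)^2\Big(\|\mu-\Theta\varphi\|^2_{L^2(P_X)}+\varepsilon\|\Theta\|_{\mathrm{HS}}^2+\frac rn\Big).
$$

**Proof.** Take $n+1$ observations with Gram matrix $G$. Put $M=G(G+n\varepsilon I)^{-1}$, $\mu_i=\mu(X_i)$ and $e_i=\phi_{\mathcal Y}(Y_i)-\mu_i$. The estimator trained without observation $i$ has error
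$$
\frac{-((I-M)\mu)_i+\sum_{j\ne i}M_{ij}e_j}{1-M_{ii}}
$$
at $X_i$, and $1-M_{ii}\ge n\varepsilon/(G_{ii}+n\varepsilon)\ge1/(1+\kappa)$.

Given the design, the $e_j$ are independent and centred, with second moments at most one. Their total contribution to the squared numerators is at most $\operatorname{tr}M^2\le r$. Moreover,
$$
\|(I-M)\mu\|^2\le\langle\mu,(I-M)\mu\rangle=\min_\Theta\Big(\sum_i\|\mu_i-\Theta\varphi(X_i)\|^2+n\varepsilon\|\Theta\|_{\mathrm{HS}}^2\Big).
$$
Average over $i$ and take expectations. ∎

The next theorem is a converse that holds for all kernels. It rests on the fact that a ridge fit does not change when its own predictions are added to the data.

**Theorem 3.2 (One approximation space for all designs).** *Let $k$ be any kernel, $0<\varepsilon'\le\varepsilon$, and $Q$ a probability measure on $\mathcal X$. Let $R'<\infty$ be the risk of $(k,\varepsilon')$ at sample size $16n$ when $X\sim Q$ and $S$ is an independent fair sign. Then there is a subspace $W\subset L^2(Q)$ with*
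$$
\dim W\le64\,nR'
$$
*and the following property. Consider any sign model with $\Lambda^{-1}Q\le P_X\le8Q$ and target $f$, and let $R$ be the risk of $(k,\varepsilon)$ in this model at sample size $n$. Then*
$$
\operatorname{dist}_{L^2(Q)}(f,W)^2\le C\big(\Lambda R+e^{-n/4}\big).
$$

**Proof.** *Step 1: The space $W$.* Let $T'$ consist of $n'=16n$ independent points from $Q$, and regard $A=A_{T'}^{\varepsilon'}$ as a random map $\mathbb R^{n'}\to L^2(Q)$. Then $R'=\mathbb E\|A\|_{\mathrm{HS}}^2$, so $\Sigma=n'\,\mathbb E[AA^*]$ has trace $n'R'$. Its spectral projection $\Pi$ for $(1/4,\infty)$ has rank at most $4n'R'$.

For a unit vector $h\perp\operatorname{ran}\Pi$ we have $\mathbb E|A^*h|^2\le1/(4n')$. By Cauchy–Schwarz, every random vector $z$, however it depends on $T'$, therefore satisfies
$$
\|(I-\Pi)\,\mathbb E[Az]\|_{L^2(Q)}\le\tfrac12\big(\mathbb E|z|^2/n'\big)^{1/2}. \tag{3.1}
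$$
In particular, the operator $Lg=(I-\Pi)\,\mathbb E[A\,g(T')]$ on $L^2(Q)$ has norm at most $1/2$. Set
$$
W=(I-L)^{-1}\operatorname{ran}\Pi.
$$

*Step 2: The noiseless fit.* Assume $R<\infty$. For $T\sim P_X^n$, let $g=A_T^\varepsilon f(T)$, with coefficient vector $\alpha$ and residual $e=f(T)-g(T)=n\varepsilon\alpha$. Since $g$ is the conditional mean of the estimator given $T$,
$$
\mathbb E\|g-f\|^2_{L^2(P_X)}\le R,\qquad\mathbb E\|g-f\|_{L^2(Q)}^2\le\Lambda R. \tag{3.2}
$$
To bound $e$, append an independent point $x\sim P_X$ to obtain $T_+$, and put $M=n\varepsilon(G_{T_+}+n\varepsilon I)^{-1}$. Then $0\le M\le I$. The identity $(G_{T_+}+n\varepsilon I)(\alpha,0)=(f(T),g(x))$ gives
$$
Mf(T_+)=(e,0)+(f(x)-g(x))\,M\mathbf e_{n+1},
$$
where $\mathbf e_{n+1}$ is the last unit vector. Thus the last coordinate of $Mf(T_+)$ has modulus at most $|f(x)-g(x)|$. By exchangeability, $\mathbb E|Mf(T_+)|^2\le(n+1)R$. Hence
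$$
\mathbb E|e|^2\le(\sqrt{n+1}+1)^2R\le6nR. \tag{3.3}
$$

*Step 3: Nesting the designs.* Accept each point of $T'$ independently with probability $\frac18\,dP_X/dQ$. The number accepted is binomial with mean $2n$. By Chernoff's bound it is at least $n$ on an event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-n/4}$.

On $\Omega$, let $T$ be the first $n$ accepted points. Given which indices are accepted, $T\sim P_X^n$, and the remaining points are independent of $T$, each with law at most $8Q$. Define $g,\alpha,e$ as in Step 2, extend $\alpha$ by zero to $T'$, and put
$$
z=g(T')+n'\varepsilon'\alpha=(G_{T'}+n'\varepsilon'I)\alpha.
$$
Then $Az=g$. On $T$, the vector $z-f(T')$ equals $(16\varepsilon'/\varepsilon-1)e$. At the other points its entries are the values of $g-f$.

Off $\Omega$, set $z=0$ and $g=0$. Put $\eta^2=\Lambda R+e^{-n/4}$. Since $\Lambda\ge1$ and $|f|\le1$, (3.2) and (3.3) yield
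$$
\mathbb E|z-f(T')|^2\lesssim n\eta^2,\qquad \mathbb E\|g-f\|_{L^2(Q)}^2\le\eta^2 .
$$

*Step 4: Conclusion.* Since $\mathbb Eg=\mathbb E[Az]$,
$$
(I-L)f-\Pi f=(I-\Pi)\big(f-\mathbb Eg\big)+(I-\Pi)\,\mathbb E\big[A(z-f(T'))\big].
$$
By (3.1) and Step 3, the right side has norm at most $C\eta$. Apply $(I-L)^{-1}$, whose norm is at most $2$. ∎

### 3.2. Evidence-Reweighted Kernels

If all functions $q(\cdot,y)$ lie in a linear space $V$, then $Kg\in V/p$. This space is small but changes with the prior, and Theorem 3.2 shows that a fixed kernel cannot follow it. We therefore learn the factor $1/p$ from the data.

Let $V$ be spanned by linearly independent $v_1,\dots,v_r\in L^1(\nu)$, with $v(x)=(v_1(x),\dots,v_r(x))^\top\ne0$ for all $x$. For a positive weight $m$, define
$$
C_m=\int\frac{vv^\top}{m},\qquad b_m=\big(v^\top C_m^{-1}v\big)^{1/2},\qquad k_m(x,x')=\frac{v(x)^\top C_m^{-1}v(x')}{m(x)\,m(x')} .
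$$
Note that $\int b_m^2/m=r$. To control the diagonal of $k_m$ we use a variant of the weights of Lewis (1978). The contraction argument follows Cohen and Peng (2015).

**Lemma 3.3 (Regularized weights).** *For every integrable $u\colon\mathcal X\to[0,\infty)$ and $N>0$, there is a positive integrable solution $m=\mathsf L_N(u)$ of*
$$
m=u+N^{-1/2}b_m .
$$

**Proof.** Consider the measurable $m$ for which $\log\big(m/(u+|v|)\big)$ is bounded, with the complete metric $\sup|\log(m/m')|$. For such $m$, the matrix $C_m$ is finite and positive definite, so $b_m$ is comparable to $|v|$. Hence $m\mapsto u+N^{-1/2}b_m$ maps this space into itself. If $m\le tm'$ with $t\ge1$, then $C_m\ge C_{m'}/t$, and so $b_m\le\sqrt t\,b_{m'}$. The map is therefore a contraction with constant $1/2$. ∎

**The estimator.** Fix an integrable floor $\rho\colon\mathcal X\to[0,\infty)$. Take disjoint batches $I_0,\dots,I_J$ of the sample, of sizes $N_j=2^j$, with $J$ maximal. Then $N_J\ge n/4$. Starting from $u_0=\rho$, put
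$$
m_j=\mathsf L_{N_j}(u_j),\qquad \hat p_j=\frac{m_j}{N_j}\sum_{i\in I_j}k_{m_j}(\cdot,X_i),\qquad u_{j+1}=\rho+\max\big(\hat p_j,\tfrac18m_j\big).
$$
With the convention $0/0=0$, the *evidence-reweighted estimator* is
$$
\hat\mu=\frac{\hat H_J}{\max(\hat p_J,\|\hat H_J\|)},\qquad \hat H_j=\frac{m_j}{N_j}\sum_{i\in I_j}k_{m_j}(\cdot,X_i)\,\phi_{\mathcal Y}(Y_i). \tag{3.4}
$$
Up to normalization, this is the CME formula $\hat C_{YX}C_{XX}^{-1}\phi_{\mathcal X}$ for the features $\phi_{\mathcal X}=v/m_J$, with $C_{XX}$ computed under the estimated evidence $m_J$.

**Assumption 3.4 (Approximation of the likelihood).** There is a jointly measurable $\tilde q\ge0$ with $\tilde q(\cdot,y)\in V$ for all $y$ such that
$$
D(x)=\int\big(\sqrt{q(x,y)}-\sqrt{\tilde q(x,y)}\big)^2P_Y(dy)
$$
is integrable.

The estimator does not use $\tilde q$.

**Theorem 3.5 (Prior-free error bound).** *Under Assumption 3.4, the estimator (3.4) satisfies*
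$$
\mathcal R(\hat\mu)\le C\Big[\frac rn+\int\rho+n\Big(\int(D-\rho)_+\Big)^2\Big].
$$

**Proof.** Put $\beta=\int(D-\rho)_+$ and $\tau=\int\rho+n\beta^2+1/n$, so that $\int D\le\tau$. The risk is at most $4$, so we may assume $\tau\le1$.

Let $H=p\mu=\int\phi_{\mathcal Y}\,q\,dP_Y$, and define $\tilde H,\tilde p$ in the same way from $\tilde q$. Then $\int\tilde p\le4$, and hence $\tilde p\in V$ and $\tilde H\in V\otimes\mathcal H_{\mathcal Y}$. Cauchy–Schwarz gives the pointwise bounds
$$
\max\big(\|H-\tilde H\|,|p-\tilde p|\big)\le\Delta:=2\sqrt{\tilde pD}+D,\qquad p\le2\tilde p+2D. \tag{3.5}
$$
Write $\|h\|_m^2=\int\|h\|^2/m$. We track the deficit and the excess of the weights,
$$
E_j=\int\frac{(\tilde p-m_j)_+^2}{m_j},\qquad O_j=\int(m_j-2\tilde p)_+ .
$$

*Step 1: One batch.* Condition on the earlier batches and drop the index $j$. The map $\Pi h=m\int k_m(\cdot,x')h(x')\,\nu(dx')$ is the orthogonal projection onto $V$, or onto $V\otimes\mathcal H_{\mathcal Y}$, for $\|\cdot\|_m$. Since
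$$
\|m\,k_m(\cdot,x')\|_m=b_m(x')/m(x')\le\sqrt N,
$$
it extends to integrable $h$, with $\|\Pi h\|_m\le\sqrt N\int\|h\|$.

The mean of $\hat H$ is $\Pi H$. By (3.5), $\tilde p\le m+(\tilde p-m)_+$ and Cauchy–Schwarz, its variance in $\|\cdot\|_m$ is at most
$$
\frac1N\int\frac{b_m^2}{m^2}\,p\le\frac2N\big(r+\sqrt{NrE}\big)+2\tau .
$$
For the bias, observe that
$$
\Delta\le\Big[2\sqrt{mD}+\tfrac1{16}(\tilde p-m)_++17\rho\Big]+17(D-\rho)_+ .
$$
Split $H-\tilde H$ into two parts dominated by these two terms. Apply the projection property and $m\ge\rho$ to the first part, and the $L^1$ bound to the second. This gives
$$
\|\Pi H-\tilde H\|_m\le\sqrt E/16+36\sqrt\tau .
$$
Together with Young's inequality, the two estimates yield
$$
\mathbb E\|\hat H-\tilde H\|_m^2\le\frac E{32}+C\Big(\frac rN+\tau\Big). \tag{3.6}
$$
The same bound holds for $\hat p-\tilde p$, by replacing $\phi_{\mathcal Y}$ with $1$.

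*Step 2: The deficit.* From $\tilde p=\Pi\tilde p$ and $N_0=1$ we get $E_0\le(\int\tilde p)^2\le16$. Since $m_{j+1}\ge\max(\hat p_j,m_j/8)$, we have $E_{j+1}\le8\|\hat p_j-\tilde p\|_{m_j}^2$. By (3.6),
$$
\mathbb EE_{j+1}\le\tfrac14\mathbb EE_j+C(r2^{-j}+\tau).
$$
Induction and (3.6) then give
$$
\mathbb E\|\hat H_j-\tilde H\|_{m_j}^2+\mathbb E\|\hat p_j-\tilde p\|_{m_j}^2\lesssim r2^{-j}+\tau. \tag{3.7}
$$

*Step 3: The excess.* The function $s_j=m_j-u_j$ satisfies $\int s_j^2/m_j=r/N_j$ and $s_j\le m_j/4+s_j^2/m_j$. In particular, $O_0\le\frac43(\tau+r)$. Using also $|\hat p_j-\tilde p|\le m_j/8+2(\hat p_j-\tilde p)^2/m_j$, we obtain
$$
\tfrac34m_{j+1}\le\tfrac54\tilde p+\tfrac18(m_j-2\tilde p)_++\rho+\frac{2(\hat p_j-\tilde p)^2}{m_j}+\frac{s_{j+1}^2}{m_{j+1}} .
$$
Since $5/3\le2$, it follows from (3.7) that $\mathbb EO_{j+1}\le\frac16\mathbb EO_j+C(r2^{-j}+\tau)$. Hence $\mathbb EO_J\lesssim r/n+\tau$.

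*Step 4: The quotient.* Let $\|a\|\le t$. For any pair $(a',t')$, put $M=\max(t',\|a'\|)$ and $g=a'/M$. Then $tg-a=(t-M)g+a'-a$, and so
$$
\|tg-a\|\le2\|a'-a\|+|t'-t|. \tag{3.8}
$$
Put $\tilde\mu=\tilde H/\tilde p$. We have $\tilde p\|\mu-\tilde\mu\|^2\lesssim D$. This is trivial where $\tilde p\le D$, and follows from (3.5) and (3.8) elsewhere.

Where $m_J\le4\tilde p$, (3.8) gives
$$
\tilde p\|\hat\mu-\tilde\mu\|^2\lesssim\big(\|\hat H_J-\tilde H\|^2+|\hat p_J-\tilde p|^2\big)/m_J .
$$
Where $m_J>4\tilde p$, the left side is at most $4\tilde p\le2(m_J-2\tilde p)$. Finally, $p\|\hat\mu-\mu\|^2\le2\tilde p\|\hat\mu-\mu\|^2+8D$. Integrate and use (3.7) and Step 3. ∎

## 4. Sharp Rates under Regularity of the Likelihood

Both classes below are defined by a condition $\psi\in L^2(P_Y;\mathcal F)$, where $q=\psi^2$ and $\mathcal F$ is a function space on $\mathcal X$. This has the form of the criterion of Hertel et al. (2026), but it does not involve the evidence. Throughout, $\nu$ is Lebesgue measure.

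### 4.1. Smooth Likelihoods

Write $\|h\|_{C^\ell}=\max_{|\alpha|\le\ell}\sup|\partial^\alpha h|$, and fix an integer $\ell\ge2$ and $B\ge12$.

**Assumption 4.1 (The class $\mathcal S_\ell$).** $\mathcal X=[0,1]^d$, and $q=\psi^2$ for a real, jointly measurable $\psi$ with $\mathbb E\|\psi(\cdot,Y)\|_{C^\ell}^2\le B$.

For example, let $X=F(Y)+\xi$ modulo $\mathbb Z^d$, where $\xi$ has density $\psi_0^2$ with $\psi_0$ periodic and $\|\psi_0\|_{C^\ell}^2\le B$. Then the assumption holds for every prior and every measurable $F$.

**Proposition 4.2 (Posteriors have approximation order $3/2$).** *Let $h^{-1}\in\mathbb N$, and partition $\mathcal X$ into cubes of side $h$. For every model in $\mathcal S_2$ there is a function $\mu_h$, affine on each cube, with*
$$
\sup_x\|\mu_h(x)\|\le C,\qquad\|\mu-\mu_h\|_{L^2(P_X)}\le Ch^{3/2}.
$$

**Theorem 4.3 (Sharp rates for smooth likelihoods).** *Under Assumption 2.1,*
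$$
\mathfrak K_n(\mathcal S_\ell)\asymp n^{-3/(3+d)},\qquad \mathfrak M_n(\mathcal S_\ell)\asymp n^{-2\ell/(2\ell+d)} .
$$
*The minimax rate is attained by (3.4). The first lower bound already holds for the subclass whose likelihoods are polynomials of degree at most two in $x$.*

The proofs are given in Appendix A.1.

**Remark 4.4 (Size and origin of the gap).** For quadratic likelihoods, Theorem 3.5 gives risk at most $Cd^2/n$ with an absolute constant. The standard estimator thus suffers the curse of dimensionality, with every kernel, on a problem that admits a parametric rate. The loss occurs where the evidence nearly vanishes along a hypersurface. The same exponent $3/2$ is the threshold for boundedness of $u\mapsto|u|$ on $H^s$ (Bourdaud and Meyer, 1991).

### 4.2. Bayesian Inverse Problems with Gaussian Noise

We take the noise covariance as known and whiten the data. Fix $\lambda>0$ and $B>1$.

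**Assumption 4.5 (The class $\mathcal G_\lambda$).** $\mathcal X=\mathbb R^d$ and $X=F(Y)+\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $Y$, the map $F$ is measurable, and $\mathbb Ee^{\lambda|F(Y)|^2}\le B$.

**Theorem 4.6 (Sharp rates for Gaussian noise).** *Under Assumption 2.1, for every $\lambda>0$,*
$$
\mathfrak K_n(\mathcal G_\lambda)\asymp\frac{(\log n)^{2d}}n,\qquad\mathfrak M_n(\mathcal G_\lambda)\asymp\frac{(\log n)^{d}}n .
$$
*The first rate is attained by bounded kernels, and the second by (3.4).*

The proof is given in Appendix A.2.

**Remark 4.7 (Fixed versus learned reweighting).** Small $\lambda$ permits a large signal-to-noise ratio, so no restriction such as $\lambda>(1+\sqrt5)/2$ is needed to learn the posterior. The lower bound on $\mathfrak K_n$ covers every reweighting chosen in advance, including that of Hertel et al. (2026). We do not determine the rate of their particular kernel.

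## 5. Conclusions

Regularity of the likelihood suffices to learn the posterior operator, with no lower bound on the evidence. The standard CME estimator cannot make full use of this regularity with any kernel. It saturates at smoothness $3/2$, and under Gaussian noise it loses a factor $(\log n)^d$. A kernel reweighted by the estimated evidence removes both losses.

The barrier concerns kernels and regularization parameters chosen before the data are seen, and it compares two sample sizes. We have not proved it for a kernel tuned to a single sample size, or for nonlinear post-processing of the ridge estimate.

## Appendix A. Proofs and Auxiliary Results

Both minimax lower bounds use Assouad's method (Tsybakov, 2009).

**Lemma A.1 (Hypercube bound).** *Let $e_1,\dots,e_M$ be orthonormal in $L^2(Q)$. Suppose that $f_{\mathbf s}=(4\sqrt n)^{-1}\sum_js_je_j$ satisfies $|f_{\mathbf s}|\le1/2$ for all $\mathbf s\in\{\pm1\}^M$. Over the sign models with design $Q$ and targets $f_{\mathbf s}$, every estimator, randomized or not, has worst-case risk at least $M/(64n)$.*

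**Proof.** If $\mathbf s,\mathbf s'$ differ in one coordinate, the two sample laws have Kullback–Leibler divergence at most $\frac43n\|f_{\mathbf s}-f_{\mathbf s'}\|^2=\frac13$. Their total variation distance is therefore at most $\frac12$. For uniform $\mathbf s$, the sign of $\langle\hat f,e_j\rangle$ thus differs from $s_j$ with probability at least $\frac14$. Each such error costs at least $1/(16n)$. ∎

### A.1. Proofs for Section 4.1

**Proof of Proposition 4.2.** Regard $\psi(x)=\psi(x,\cdot)$ as a vector in $L^2(P_Y)$. Taylor's formula for each $y$ shows that $\psi$ is Lipschitz and differs from its linearization at $x'$ by at most $C|x-x'|^2$. Put
$$
\varrho=\|\psi\|=\sqrt p,\qquad \mathsf B(u,u')=\int\phi_{\mathcal Y}\,uu'\,dP_Y .
$$
Then $\|\mathsf B(u,u')\|\le\|u\|\|u'\|$, and $\mu=\mathsf B(\psi,\psi)/\varrho^2$ where $\varrho>0$.

*Step 1: Second differences.* For the $i$-th unit vector $\mathbf e_i$, let
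$$
\delta_i(x)=\varrho(x+\tfrac h2\mathbf e_i)+\varrho(x-\tfrac h2\mathbf e_i)-2\varrho(x).
$$
The triangle inequality gives $\delta_i\ge-Ch^2$. Consider a line through cube centres in direction $\mathbf e_i$. The sum of $\delta_i$ over its interior grid points of spacing $h/2$ telescopes, and is at most $Ch$ because $\varrho$ is Lipschitz. Discarding the grid points that are not centres increases this sum by at most $Ch$.

Put $\Delta_c=\sum_i(\delta_i(c)+C_0h^2)$ for each centre $c$, with $C_0$ so large that every summand is at least $h^2$. There are $h^{1-d}$ lines in each direction, so
$$
\sum_c\Delta_c\lesssim h^{2-d}. \tag{A.1}
$$

*Step 2: Rotation of $\psi$ within a cube.* Fix a cube with centre $c$. Write $\psi(c)=\varrho_0\theta$ with $\varrho_0\ge0$ and $\|\theta\|=1$, and decompose $\psi=a\theta+w$ with $w\perp\theta$. Then $w(c)=0$, and on the cube $w=w_1+O(h^2)$ with $w_1$ linear in $x-c$. Let $\omega$ be the supremum of $\|w\|$ over the cube, so that $\omega\lesssim h$.

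The second differences of $a$ are $O(h^2)$, and $a(c)=\varrho(c)$. Hence $0\le\varrho-a\lesssim\Delta_c$ at the points $c\pm\frac h2\mathbf e_i$. Since $\|w\|^2=\varrho^2-a^2\le2\varrho(\varrho-a)$, and the values at these points control $w_1$, we obtain
$$
\omega^2\lesssim(\varrho_0+h)\Delta_c. \tag{A.2}
$$

*Step 3: Approximation.* We have
$$
\mu-\mathsf B(\theta,\theta)=\frac{2a\,\mathsf B(\theta,w)+\mathsf B(w,w)-\|w\|^2\,\mathsf B(\theta,\theta)}{\varrho^2}.
$$
Choose $C_1$ such that $\|\psi-\psi(c)\|\le C_1h/2$ on the cube.

If $\varrho_0\le C_1h$, set $\mu_h=\mathsf B(\theta,\theta)$. Then $p\|\mu-\mu_h\|^2\le16\omega^2\lesssim h\Delta_c$.

Otherwise, set $\mu_h=\mathsf B(\theta,\theta)+2\mathsf B(\theta,w_1)/\varrho_0$. Now $\varrho\asymp\varrho_0$ and $|a/\varrho^2-1/\varrho_0|\lesssim h/\varrho_0^2$. By (A.2),
$$
p\|\mu-\mu_h\|^2\lesssim\omega^2h^2/\varrho_0^2+h^4\lesssim h\Delta_c .
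$$
In both cases $\|\mu_h\|\le C$. Integrating and using (A.1) gives the squared error $Ch^3$. ∎

**Proof of Theorem 4.3.** *Step 1: Upper bound for $\mathfrak K_n$.* On each cube use the features $1$ and $(x_i-c_i)/h$, extended by zero. The coefficients of $\mu_h$ in these features are bounded. Lemma 3.1 with $\varepsilon=1/n$ gives risk at most $C(h^3+h^{-d}/n)$ at both sample sizes. Take $h\asymp n^{-1/(3+d)}$.

*Step 2: Lower bound for $\mathfrak K_n$.* Let $Q$ be uniform and $\delta=n^{-1/(3+d)}\le1/4$. Write $x=(x',x_d)$. For $a\in[0,\frac1{4d}]^{d-1}$ and $b\in[\frac14,\frac12]$, put $t(x)=x_d-a\cdot x'-b$; for $d=1$, omit $a$. Let $(X,S)$ have density
$$
\frac{(t(x)+s\delta)^2}{2c_t},\qquad c_t=\int(t^2+\delta^2)\in\big[\tfrac1{12},\tfrac58\big].
$$
Since $|t|\le3/4$, we have $\mathbb E\|\psi\|_{C^\ell}^2\le1/c_t\le12$, so this model lies in $\mathcal S_\ell$. So does the model with $X\sim Q$ and an independent sign. Moreover, $\delta^2\le p\le8$, and the target is
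$$
f_{a,b}=\Phi(t/\delta),\qquad\Phi(u)=\frac{2u}{1+u^2}.
$$
Fix $k$ and $\varepsilon'\le\varepsilon$ such that the bracket in (2.2) has a finite value $R$. Theorem 3.2 gives a space $W$ with
$$
\dim W\lesssim nR,\qquad\operatorname{dist}(f_{a,b},W)^2\lesssim\delta^{-2}R+e^{-n/4}\quad\text{for all }a,b. \tag{A.3}
$$

Since $\Phi$ is not a polynomial on $(-1,1)$, there is $w\in C_c^\infty(-1,1)$ with $\int w\Phi=1$ and $\int u^jw(u)\,du=0$ for $0\le j<d$. In particular, its Fourier transform satisfies $|\hat w(\omega)|^2\lesssim|\omega|^{d-1}$. Put $h_{a,b}=w(t/\delta)$. Integration in $x_d$ gives
$$
\langle f_{a,b},h_{a,b}\rangle=\delta,\qquad\|f_{a,b}\|^2+\|h_{a,b}\|^2\lesssim\delta .
$$

We next use the Fourier computation behind the ridgelet transform (Candès, 1999). Extend $g\in L^2(Q)$ by zero. The Fourier transform of $b\mapsto\langle g,h_{a,b}\rangle$, $b\in\mathbb R$, has modulus $\delta|\hat w(\delta\omega)|\,|\hat g(-\omega a,\omega)|$. Plancherel's theorem and the substitution $\omega'=-\omega a$ give
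$$
\iint\langle g,h_{a,b}\rangle^2\,db\,da\lesssim\delta^2\iint\frac{|\hat w(\delta\omega)|^2}{|\omega|^{d-1}}\,|\hat g(\omega',\omega)|^2\,d\omega'\,d\omega\lesssim\delta^{d+1}\|g\|^2 .
$$
Sum this over an orthonormal basis of $W$. For some admissible $(a,b)$, the orthogonal projection $\Pi_W$ then satisfies $\|\Pi_Wh_{a,b}\|^2\lesssim\delta^{d+1}\dim W$. For this pair,
$$
\delta\le\|f_{a,b}\|\,\|\Pi_Wh_{a,b}\|+\operatorname{dist}(f_{a,b},W)\,\|h_{a,b}\| .
$$
Squaring and using (A.3), we obtain
$$
1\lesssim(n\delta^d+\delta^{-3})R+\delta^{-1}e^{-n/4}.
$$
Since $n\delta^d=\delta^{-3}$, it follows that $R\gtrsim\delta^3$.

*Step 3: Upper bound for $\mathfrak M_n$.* On each cube of side $h$, let $\tilde\psi(\cdot,y)$ be the Taylor polynomial of $\psi(\cdot,y)$ of degree $\ell-1$. Then $\tilde q=\tilde\psi^2$ lies in the space $V$ of piecewise polynomials of degree at most $2\ell-2$. We have $r\lesssim h^{-d}$ and $D\le Ch^{2\ell}$. Theorem 3.5 with $\rho=Ch^{2\ell}$ gives risk $\lesssim h^{-d}/n+h^{2\ell}$. Take $h\asymp n^{-1/(2\ell+d)}$.

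*Step 4: Lower bound for $\mathfrak M_n$.* Choose $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\int\chi=0$ and $\int\chi^2=1$. Put $h^{-1}=\lfloor c_0n^{1/(2\ell+d)}\rfloor$, and let the $e_j$ be the functions $h^{-d/2}\chi((\cdot-c)/h)$, one for each cube centre $c$. Then $\|f_{\mathbf s}\|_{C^\ell}\lesssim c_0^{\ell+d/2}$. For small $c_0$, a fair sign $S$ with $\psi(x,\pm1)=\sqrt{1\pm f_{\mathbf s}(x)}$ defines a model in $\mathcal S_\ell$ with uniform design and target $f_{\mathbf s}$. Lemma A.1 gives the lower bound $h^{-d}/(64n)$. ∎

### A.2. Proofs for Section 4.2

**Proof of Theorem 4.6.** Write $Z=F(Y)$, and let $\gamma$ be the standard Gaussian density.

*Step 1: Upper bound for $\mathfrak K_n$.* Choose $L=C\sqrt{\log n}$ such that $\mathbb P(|Z|>L)\le1/n$ and $\mathbb P(X\notin[-2L,2L]^d)\le2/n$. Put
$$
\mu^L(x)=\frac{\mathbb E\big[\phi_{\mathcal Y}(Y)\,e^{x\cdot Z-|Z|^2/2}\,\mathbf 1_{|Z|\le L}\big]}{\mathbb E\big[e^{x\cdot Z-|Z|^2/2}\,\mathbf 1_{|Z|\le L}\big]} .
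$$
Then $\|\mu(x)-\mu^L(x)\|\le2\,\mathbb P(|Z|>L\mid X=x)$, so $\|\mu-\mu^L\|^2_{L^2(P_X)}\le4/n$.

For complex $x$ with $|\operatorname{Im}x|\le1/L$, the real part of the denominator is at least $\cos1$ times its value at $\operatorname{Re}x$. Hence $\mu^L$ is holomorphic there, with norm at most $2$.

Cover $[-2L,2L]^d$ by $O(L^{2d})$ disjoint cubes of side $h=1/(L\sqrt d)$. On the cube with centre $c$, use the features $((x-c)/h)^\alpha$ with $0\le\alpha_i\le\lceil\log_2n\rceil$, extended by zero. Then $|\varphi|^2\le(4/3)^d$ and $r\lesssim(\log n)^{2d}$. By Cauchy's estimates, the corresponding Taylor coefficients of $\mu^L$ have norm at most $2$, and the remainder on each cube is $O(1/n)$. Lemma 3.1 with $\varepsilon=1/n$ gives risk $O(r/n)$ at both sample sizes.

*Step 2: A hard family for $\mathfrak K_n$.* Let $N=\lfloor c_0\log n\rfloor$ and $L=\sqrt N$, with $c_0$ to be chosen. For $0\le j\le N^2$, let $\pi_j$ be the law on $\{0,L\}$ with
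$$
\pi_j(L)/\pi_j(0)=e^{-(\lambda+1)N-j/N}.
$$
For $\mathbf j\in\{1,\dots,N^2\}^d$, let $Z\sim\bigotimes_i\pi_{j_i}$, and let $S=1$ exactly when $Z=(L,\dots,L)$. Let $Q$ be the law of $X$ when $Z\sim\pi_0^{\otimes d}$.

All these laws satisfy $\mathbb Ee^{\lambda|Z|^2}\le(1+e^{-N})^d\le B$. Any finitely valued pair $(S,Z)$ can be encoded in $Y=(S,U)$. Thus these models, and the one with $X\sim Q$ and an independent sign, lie in $\mathcal G_\lambda$. Comparing the priors gives $e^{-dN}Q\le P_X\le8Q$.

With $\sigma(t)=1/(1+e^{-t})$, the target is $2f_{\mathbf j}-1$, where
$$
f_{\mathbf j}(x)=\prod_{i=1}^d\sigma(Lx_i-b_{j_i}),\qquad b_j=(\lambda+\tfrac32)N+j/N .
$$
Let $R$ be a finite value of the bracket in (2.2). Apply Theorem 3.2 and add the constant functions to $W$. This gives
$$
\dim W\le CnR+1,\qquad\operatorname{dist}(f_{\mathbf j},W)^2\lesssim e^{dN}R+e^{-n/4}. \tag{A.4}
$$

*Step 3: Independence of the targets.* We claim that the Gram matrix of the $f_{\mathbf j}$ in $L^2(Q)$ has least eigenvalue at least $e^{-CN}$, with $C$ independent of $c_0$. The matrix is a tensor power, so it suffices to treat $d=1$.

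For a unit vector $a\in\mathbb R^{N^2}$, put $\Psi(t)=\sum_ja_j\sigma(t-b_j)$ and
$$
G(t)=\Psi(t)-\Psi(t-1/N)=\sum_ja_j\,g(t-b_j),\qquad g=\sigma'*\mathbf 1_{[0,1/N]} .
$$
The Fourier transform of $\sigma'$ is $\pi\omega/\sinh(\pi\omega)\ge e^{-\pi|\omega|}$. Hence $|\hat g(\omega)|\ge\frac2{\pi N}e^{-\pi^2N}$ for $|\omega|\le\pi N$. The exponentials $e^{-i\omega j/N}$ are orthogonal on this interval, so for large $N$,
$$
\|G\|_{L^2(\mathbb R)}\ge\frac2{\pi\sqrt N}\,e^{-\pi^2N}\ge2e^{-10N}.
$$
Since $0\le g(t)\le e^{1-|t|}$ and $\sum_j|a_j|\le N$, the norm of $G$ outside $[b_0-11N,\,b_0+12N]$ is $O(Ne^{-11N})$. Consequently $\|\Psi\|_{L^2([-CN,CN])}\ge e^{-10N}/2$. Under $Q$, the variable $LX$ has density at least $\gamma(t/L)/(2L)\ge e^{-C'N}$ on this interval. This proves the claim.

If $\dim W\ge N^{2d}$, then (A.4) gives $R\gtrsim N^{2d}/n$. Otherwise, some combination of the $f_{\mathbf j}$ with a unit coefficient vector is orthogonal to $W$. The claim and (A.4) then give
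$$
e^{-CN}\lesssim N^{2d}\big(e^{dN}R+e^{-n/4}\big),
$$
which implies $R\ge n^{-1/2}$ for small $c_0$. In both cases $R\gtrsim(\log n)^{2d}/n$.

*Step 4: Upper bound for $\mathfrak M_n$.* The Hermite functions $e_\alpha=\sqrt\gamma\,\mathrm{He}_\alpha/\sqrt{\alpha!}$ are orthonormal in $L^2(\mathbb R^d)$. Their generating function gives
$$
\sqrt{\gamma(\cdot-z)}=\sum_\alpha c_\alpha(z)\,e_\alpha,\qquad c_\alpha(z)=e^{-|z|^2/8}\,\frac{(z/2)^\alpha}{\sqrt{\alpha!}},
$$
and therefore
$$
\sum_\alpha(1+4\lambda)^{|\alpha|}c_\alpha(z)^2=e^{\lambda|z|^2}.
$$
Thus the moment condition in Assumption 4.5 is exactly a bound on $\sqrt q$ in $L^2(P_Y;\mathcal F)$ for a Hermite-weighted Hilbert space $\mathcal F$.

Truncate the expansion at total degree $k=\lceil\log n/\log(1+4\lambda)\rceil$, and let $\tilde q$ be the square of the truncation. It lies in the space $V$ of products of $\gamma$ with polynomials of degree at most $2k$. Then $r\lesssim(\log n)^d$ and $\int D\le B(1+4\lambda)^{-k}\le B/n$. Apply Theorem 3.5 with $\rho=0$.

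*Step 5: Lower bound for $\mathfrak M_n$.* Let $L=c_0\sqrt{\log n}$ and $\vartheta=\frac12\min(1,B-1)\,e^{-\lambda dL^2}$. Let $Z$ be uniform on $[-L,L]^d$ with probability $\vartheta$, and zero otherwise. Then $\mathbb Ee^{\lambda|Z|^2}<B$.

Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies in $(\pi/L)\mathbb Z^d\cap[-L,L]^d$. Its dimension is $M\asymp L^{2d}$. For $g\in\mathcal T$, let $\|g\|$ be the normalized $L^2$ norm on the cube, so that $\|g\|_\infty\le\sqrt M\|g\|$. Put
$$
K_0g=\mathbb E[g(Z)\mathbf 1_{Z\ne0}\mid X=\cdot].
$$
Multiplying the coefficient of $g$ at frequency $\omega$ by $e^{|\omega|^2/2}$ gives $g^\sharp\in\mathcal T$ with $\mathbb Eg^\sharp(z+\xi)=g(z)$. Hence
$$
\vartheta\|g\|^2=\mathbb E\big[(K_0g)(X)\,g^\sharp(X)\big]\le\|K_0g\|_{L^2(P_X)}\,\sqrt M\,e^{dL^2/2}\,\|g\| .
$$
For small $c_0$, this yields $\|g\|_\infty\le n^{1/4}\|K_0g\|_{L^2(P_X)}$.

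Take an orthonormal basis $e_1,\dots,e_M$ of $K_0\mathcal T$. The functions in Lemma A.1 are then $f_{\mathbf s}=K_0g_{\mathbf s}$ with $\|g_{\mathbf s}\|_\infty\le\sqrt M\,n^{-1/4}\le1/2$. They are the targets obtained by setting $\mathbb E[S\mid Z]=g_{\mathbf s}(Z)\mathbf 1_{Z\ne0}$. Every estimator based on $(X_i,S_i)$ therefore has worst-case risk at least $M/(64n)$.

It remains to realize these laws so that observing $Y$ reveals essentially nothing beyond $S$. Fix $n$ and $\mathbf s$. For each sign $s$, draw $Z_{s,1},\dots,Z_{s,m}$ independently from the law of $Z$ given $S=s$. Take $Y=(S,U)$ with $U$ uniform and independent of $S$, and set $F(s,u)=Z_{s,\lceil mu\rceil}$. As $m\to\infty$:

- The model lies in $\mathcal G_\lambda$ with probability tending to one, by the law of large numbers.
- The density of $(X,S)$ converges in $L^1$, in probability, to the one above. Hence the losses converge uniformly over estimates bounded by one, to which we may restrict.
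- The indices $\lceil mU_i\rceil$ are distinct with probability at least $1-n^2/m$. On this event the sample, averaged over $F$, is a sample from the sign model above together with uninformative variables $U_i$.

There are finitely many $\mathbf s$, so the lower bound $M/(64n)\asymp(\log n)^d/n$ carries over to $\mathcal G_\lambda$. ∎
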